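# A Short Proof of the Characterization of Lexicographic Max-Ordering Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott characterized lexicographic max-ordering by two properties, regularity and reduction. We give a short proof which needs no induction, no normalization and no underlying partial order, and which avoids a gap in the original argument. The properties are assumed for all finite problems with any number of objectives. The objectives kept in a reduced problem may be listed in any order, as the wording of the original definition allows. If they must keep their original order, the characterization is false, and the same proof establishes it under an additional symmetry condition which is also necessary.

**Keywords:** Multiple Criteria, Combinatorial Optimization, Lexicographic Max-Ordering, Choice Rules, Axiomatic Characterization

**AMS subject classification:** 90C29, 90C27, 90B50

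## 1 Introduction

A multicriteria combinatorial optimization problem consists of a nonempty family $\mathcal F$ of subsets of a finite ground set and a vector of objectives $f=(f_1,\dots,f_Q):\mathcal F\to\mathbb N^Q$. All notions of optimality in this paper depend on the objective vectors only. We therefore work with $X=f(\mathcal F)$ and call any finite nonempty set $X\subseteq\mathbb N^Q$, $Q\ge1$, a *problem*. Each such set occurs: take $X$ as the ground set and its singletons as the feasible solutions, with $f(\{x\})=x$. We recall three standard notions.

**Pareto optimality** No other member of $X$ is componentwise less than or equal to $x$.

**Max-ordering optimality** The vector $x$ minimizes $\max_q x_q$ over $X$.

**Lexicographic optimality** For every other $x'\in X$ we have $x<_{lex}x'$, that is, $x_j<x'_j$ at the first index $j$ where the two differ.

Lexicographic max-ordering applies the last notion to sorted vectors. Theorem 1 of Ehrgott [4] states that it is the only solution concept with two properties. *Regularity* asks that optimal solutions be max-ordering optimal. *Reduction* asks that optimality be unaffected when some objectives are fixed at the values of an optimal solution and then dropped.

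We prove this in two steps. For a problem which is closed under permuting the objectives, it is enough to compare two sorted vectors. Every problem is contained in such a problem, and a lemma obtained by appending two objectives lets us pass to subsets. No outside result is used.

One point of interpretation matters. The definition of reduction in [4] puts no condition on the order in which the remaining objectives are listed, and we prove the theorem as so worded. Table 3 of [4], however, credits lexicographic optimality with the reduction property, which is correct only if the original order is kept. Under this narrower reading the theorem is false (Example 3), and our proof supplies the missing hypothesis.

Section 2 defines lexicographic max-ordering and reviews earlier work. Section 3 passes from solution concepts to choice rules. Section 4 contains the proof, followed by examples concerning its hypotheses, and Section 5 concludes.

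## 2 Lexicographic Max-ordering Solutions

**Definition 1** *Let $\Theta(x)$ be the rearrangement of $x\in\mathbb R^Q$ with nonincreasing entries. The set of Lex-MO solutions of a problem $X$ is*
$$L(X)=\{x\in X:\ \Theta(x)\le_{lex}\Theta(x')\text{ for all }x'\in X\}.$$

The only earlier proof of the characterization known to us is the induction on $Q$ in [4]; see also the monograph [5] for this topic. Our comments on that proof refer to the text of [4]. In social choice and decision theory the corresponding order is called leximin. It has many characterizations which start from a ranking of the vectors, e.g. [2, 3, 6], and cancelling the common initial part of two sorted vectors is a standard step in that setting. A related axiomatization of the general nucleolus is given in [8].

Our proof borrows two further ideas. Solving a symmetric superset and then returning to the given set is the plan of Nash's proof for the bargaining problem [9]. The condition which permits the return, stated in Lemma 1, is Arrow's choice axiom [1]. Deriving such a condition from a reduction axiom by adding agents goes back to Lensberg's work on continuous, single-valued bargaining solutions [7, 11]. Sobolev's axiomatization of the prenucleolus [10] also works by adding players. Our contribution is the two-layer construction in Lemma 1, which works for finite sets without continuity, and its application to the theorem of [4].

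The following problem will serve as a test case.

**Example 1** *Let $X_0=\{(3,2),(1,3)\}$. Both vectors are Pareto optimal and max-ordering optimal. Their sorted forms are $(3,2)$ and $(3,1)$, so $L(X_0)=\{(1,3)\}$.*

## 3 Solution Concepts

A solution concept in the sense of [4] provides, for each $Q$, a triple $(p,\theta,\preceq)$, where $\theta:\mathbb R^Q\to\mathbb R^p$ and $\preceq$ is a partial order on $\mathbb R^p$. For $Q=1$ it is normalized to be ordinary minimization. A vector $x\in X$ is optimal if $\theta(x)$ is a minimal element of $\theta(X)$. Lex-MO is given by $(Q,\Theta,\le_{lex})$. As in the proof in [4], two concepts are regarded as equal if they have the same optimal solutions in every problem.

A finite nonempty partially ordered set has a minimal element, so optimal solutions exist. This is all we need to know about the triple.

**Definition 2** *A choice rule $C$ assigns to every problem $X$, with any number of objectives, a nonempty subset $C(X)\subseteq X$.*

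Thus the optimal solutions of any solution concept form a choice rule, and it suffices to characterize $L$ among choice rules.

## 4 Characterization of Lex-MO Solutions

Let $I=(i_1,\dots,i_k)$ be a list of distinct indices from $\{1,\dots,Q\}$, where $1\le k\le Q$, and write $x_I=(x_{i_1},\dots,x_{i_k})$. Fixing the objectives outside $I$ at the values of some $y\in X$ gives the *slice* $S$ and the *reduced problem* $S_I$:
$$S=\{x\in X:\ x_q=y_q\text{ for all }q\notin I\},\qquad S_I=\{x_I:\ x\in S\}.$$
The next definition expresses Definitions 4–6 of [4] in terms of objective vectors.

**Definition 3** *A choice rule $C$ is **regular** if, for every problem $X$, all members of $C(X)$ are max-ordering optimal. It has the **reduction property** if, for every problem $X$, every list $I$ and every corresponding slice $S$ which meets $C(X)$,*
$$x\in C(X)\iff x_I\in C(S_I)\qquad\text{for all }x\in S.\tag{1}$$

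We speak of *ordered reduction* if (1) is required only for lists with $i_1<\dots<i_k$. A set of vectors is *symmetric* if it contains all rearrangements of its members. A choice rule $C$ is *symmetric* if $C(X)$ is symmetric whenever $X$ is.

We begin with the easy direction.

**Proposition 1** *$L$ is regular and has the reduction property.*

**Proof:**
Regularity holds because the first entry of $\Theta(x)$ is $\max_q x_q$.

Two different sorted vectors are compared lexicographically by finding the largest number which occurs in them with different multiplicities: the vector with fewer copies is the smaller one. This comparison is unaffected by deleting common entries or by reordering. Hence, for $x$ in a slice $S$, we have $x_I\in L(S_I)$ if and only if $x\in L(S)$. If $S$ meets $L(X)$, then $\Theta$ has the same lexicographic minimum on $S$ as on $X$, so $L(S)=S\cap L(X)$. This gives (1). □

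Reduction concerns slices only. By appending two objectives we can turn an arbitrary subset into a slice.

**Lemma 1** *Let $C$ be a symmetric choice rule satisfying ordered reduction. If $X$ is a problem and $Y\subseteq X$ meets $C(X)$, then $C(Y)=Y\cap C(X)$.*

**Proof:**
Consider the following problem with $Q+2$ objectives, made up of two layers:
$$Z=\{(x,1,2):x\in X\}\ \cup\ \{(y,2,1):y\in Y\}.$$
Fixing the first $Q$ objectives at $y\in Y$ leaves the reduced problem $\{(1,2),(2,1)\}$, in which both vectors are chosen, by symmetry. So by (1), if one of $(y,1,2)$ and $(y,2,1)$ belongs to $C(Z)$, both do. In particular the nonempty set $C(Z)$ meets the first layer, which is a slice with reduced problem $X$. Applying (1) to it, we obtain for all $y\in Y$
$$y\in C(X)\iff (y,1,2)\in C(Z)\iff (y,2,1)\in C(Z).$$
Since $Y$ meets $C(X)$, it follows that $C(Z)$ also meets the second layer, which is a slice with reduced problem $Y$. By (1), the last condition is therefore equivalent to $y\in C(Y)$. □

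We can now prove the characterization. For solution concepts, the equivalence of (a) and (b) is Theorem 1 of [4].

**Theorem 1** *For a choice rule $C$ the following are equivalent.*

*(a) $C(X)=L(X)$ for every problem $X$.*

*(b) $C$ is regular and has the reduction property.*

*(c) $C$ is regular, symmetric, and satisfies ordered reduction.*

**Proof:**
(a) ⇒ (b) is Proposition 1.

(b) ⇒ (c). Let $X$ be symmetric and let $I$ be any permutation of $(1,\dots,Q)$. Then $S=S_I=X$, and (1) shows that $C(X)$ is symmetric.

(c) ⇒ (a). Let $\hat X$ be the set of all rearrangements of members of $X$, and let $u\in\hat X$ be the lexicographically smallest of the vectors $\Theta(x)$, $x\in X$. Take any $z\in C(\hat X)$. By symmetry $v=\Theta(z)$ belongs to $C(\hat X)$ as well.

Suppose that $v\ne u$. Then $u_j<v_j$ at the first index $j$ where they differ. Fix the first $j-1$ objectives at their common values. By (1), the vector $(v_j,\dots,v_Q)$, with largest entry $v_j$, is chosen in the reduced problem. But this problem also contains $(u_j,\dots,u_Q)$, with largest entry $u_j<v_j$, contrary to regularity.

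So every member of $C(\hat X)$ is a rearrangement of $u$. Being nonempty and symmetric, $C(\hat X)$ consists of all of them. Hence $X\cap C(\hat X)=L(X)\neq\emptyset$, and Lemma 1 applied to $X\subseteq\hat X$ gives $C(X)=L(X)$. □

This completes the proof, which applies without change to real-valued objectives. The rest of the section compares it with the original argument and examines the hypotheses.

The induction in [4] takes an optimal solution $\bar F$ of the unknown concept and fixes an objective $f_{q^*}$ at which $\bar F$ attains its largest value $y$. The third equality of the displayed chain then applies the reduction property of Lex-MO to this slice. That step requires a Lex-MO solution with $f_{q^*}=y$, and its existence is not shown. For the max-ordering optimal vector $(3,2)$ of Example 1 there is none. The gap cannot be filled by considering only problems with at most $Q$ objectives, as the next example shows.

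**Example 2** *Use ordinary minimization for $Q=1$. For $Q=2$ let $\theta$ be the identity, and let $x\preceq x'$ if $\max_q x_q<\max_q x'_q$ or $x\le x'$ componentwise. This partial order is the two-criteria DiscriMin order (see [6]), written for minimization. It selects the vectors which are both max-ordering optimal and Pareto optimal, so it is regular.*

*Condition (1) holds for $k=2$ because the order is invariant under exchanging the objectives. It holds for $k=1$ because a chosen vector dominates all other vectors of its slice, so both sides of (1) single out that vector. Thus both properties hold for all problems with $Q\le2$. Yet both vectors of $X_0$ are chosen.*

Every proof of the case $Q=2$ must therefore use problems with more objectives, as Lemma 1 does. We next show that symmetry cannot be omitted from (c).

**Example 3** *Consider the solution concept $(Q,\theta,\le_{lex})$ with*
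$$\theta(x)=\Theta\Big(x_1,\ x_2+\tfrac1Q,\ \dots,\ x_Q+\tfrac{Q-1}{Q}\Big).$$
*It is normalized. It is regular because, for $x\in\mathbb N^Q$, the first entry of $\theta(x)$ has integer part $\max_q x_q$.*

*The shifted entries are ordered in the same way as the pairs $(x_q,q)$ are ordered lexicographically. So for $x\neq x'$ we have $\theta(x)<_{lex}\theta(x')$ exactly when the largest pair belonging to just one of the two vectors belongs to $x'$. Deleting objectives on which $x$ and $x'$ agree, and renumbering the others in increasing order, does not affect this comparison. Ordered reduction now follows as in Proposition 1.*

*However, $\theta(3,2)=(3,\tfrac52)$ and $\theta(1,3)=(\tfrac72,1)$. The only optimal solution of $X_0$ is thus $(3,2)$, which is not a Lex-MO solution.*

Finally, none of the three conditions in (c) follows from the other two.

**Example 4** *Table 1 compares four solution concepts.*

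| Solution concept | Regularity | Ordered reduction | Symmetry |
|---|---|---|---|
| Minimum of $\sum_q x_q$ | no | yes | yes |
| Max-ordering | yes | no | yes |
| Example 3 | yes | yes | no |
| Lex-MO | yes | yes | yes |

Table 1: The Conditions of Theorem 1(c)

*The sum violates regularity on $\{(1,4),(3,3)\}$. Max-ordering violates (1) on $\{(2,1),(2,2)\}$ when the first objective is fixed. The concept of Example 3 chooses only $(2,1)$ from $\{(1,2),(2,1)\}$. The positive entries in the first two rows are immediate from the definitions.*

## 5 Conclusions

Regularity and reduction determine the Lex-MO solutions among all choice rules on finite problems, provided that the number of objectives is unrestricted and the objectives of a reduced problem may be listed in any order. If their order must be kept, symmetry has to be added. The two properties have separate roles in the proof:

- regularity is used once, to compare two sorted vectors after their common initial part has been removed, and
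- reduction permits this removal, provides symmetry, and carries the result from symmetric problems to all their relevant subsets.
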